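# Fractional Gradients Need Fewer Queries Than All Integer-Order Derivatives on Weakly Coupled Non-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional gradients are used in optimization in the hope that their nonlocality supplies something ordinary derivatives cannot. This paper proves such an advantage in query complexity and determines its size. Consider finding an $\varepsilon$-stationary point of an $L$-smooth non-convex function with initial gap $\Delta$ that differs from an unknown separable function by an $\ell$-smooth term. For any fixed order $\alpha\in(0,1)$, a deterministic method does this with $O(\ell\Delta/\varepsilon^2+\log(L\Delta/\varepsilon^2))$ exact Caputo gradients, and the first term is optimal. For randomized methods that receive the value and derivatives of every integer order at each query, the worst case over all dimensions is $\Theta(\sqrt{L\ell}\,\Delta/\varepsilon^2+\sqrt{L\Delta}/\varepsilon)$. On separable functions the gap is exponential, $\log(1/\varepsilon)$ against $1/\varepsilon$, and it appears in dimension $\widetilde O(1/\varepsilon)$. The lower bound for the term $\sqrt{L\ell}\,\Delta/\varepsilon^2$ uses exponentially large dimension. The results are proved for every Hölder exponent $p\in(0,1]$, with the corresponding rates.

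## 1 Introduction

A fractional derivative depends on a function over a whole interval. It is natural to ask whether an optimization method can use this to outperform every method built on integer-order derivatives.

Aggarwal (2024) proved convergence of fractional gradient descent on general smooth classes, including Hölder smooth non-convex functions. The general rates obtained there do not improve on gradient descent. That paper asks for lower bounds, and for an additional assumption under which fractional methods provably win. We answer both questions in the non-convex setting, using the same operator with its second parameter $\beta$ set to zero.

**Definition 1 (Caputo Gradient).** For $\alpha\in(0,1)$, a base point $x\in\mathbb R^d$ and a terminal $c\in\mathbb R^d$,
$$
\big({}^C\delta^\alpha_c f(x)\big)_i=(1-\alpha)\int_0^1\partial_i f\big(x+s(c_i-x_i)\mathbf e_i\big)\,s^{-\alpha}\,ds .
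$$

This is the Caputo derivative along coordinate $i$, divided by the Caputo derivative of the identity. Taking $c=x$ gives $\nabla f(x)$.

The additional assumption is a bound $\ell$ on the *coupling* of $f$, meaning its smoothness constant after a separable function has been subtracted. For example, $\frac12\|Ax-b\|_2^2+\sum_i h_i(x_i)$ has coupling at most $\|A\|^2$, however sharply the non-convex penalties $h_i$ bend. Algorithms can query only $f$, and are not given the splitting.

For Lipschitz gradients, the query counts are as follows.

| | separable, $\ell=0$ | coupled, $\ell\Delta/\varepsilon^2\ge\log_2(L\Delta/\varepsilon^2)$ |
|---|---|---|
| earlier guarantee for standard and fractional gradient descent | $O(L\Delta/\varepsilon^2)$ | $O(L\Delta/\varepsilon^2)$ |
| best method using values and all integer orders | $\Theta(\sqrt{L\Delta}/\varepsilon)$ | $\Theta(\sqrt{L\ell}\,\Delta/\varepsilon^2)$ |
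| best method using Caputo gradients | $O(\log(L\Delta/\varepsilon^2))$ | $\Theta(\ell\Delta/\varepsilon^2)$ |

The reason for the gap is that a local query reports $d$ slopes but only one function value. It can show that a step crossed some narrow rises of $f$, but not which coordinates crossed them. A Caputo gradient reports $d$ integrals, which is enough to check each coordinate separately.

The contributions are the following.

1. We give a deterministic fractional method in which the smoothness constant $L$ enters only through an additive logarithm (Theorem 4).
2. We show that its dependence on the coupling is optimal among all methods using coordinatewise fractional derivatives (Theorem 7). Taking $\ell=L$ shows that the non-convex rate of Aggarwal (2024) is optimal on the full Hölder smooth class, when the dimension is unrestricted.
3. We determine the dimension-free complexity of randomized integer-order methods up to constants, for every $0\le\ell\le L$ (Theorems 5, 6 and 8). The upper bound needs only values and gradients.

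These are query bounds in exact arithmetic, with one Caputo gradient counted as one query. The methods know the parameters of the class. The fractional method is not the plain iteration $x\mapsto x-\eta\,{}^C\delta^\alpha_cf(x)$.

## 2 Related Work

Fractional methods have been studied with varying terminals (Wei et al., 2020; Shin et al., 2021), with fractional time derivatives (Hai & Rosenfeld, 2021), and with learned parameters (Sobotka et al., 2025). The speed-ups proved by Shin et al. and by Aggarwal concern quadratics and compare against gradient descent. On a quadratic, the Caputo gradient is determined by the gradient and the diagonal of the Hessian, so these speed-ups are also available at integer order. We know of no earlier separation from all integer-order methods.

The closest work is Chewi, Bubeck & Salim (2023). In one dimension, they show that randomized methods need $\Theta(1/\varepsilon)$ queries if they see only derivatives, and $\Theta(\log(1/\varepsilon))$ if they also see values. We borrow their periodic function with a hidden rise, and their uses of sampling and bisection. Our lower bounds must hold even when values are available, and our algorithms must tolerate interaction between coordinates. Kontogiannis et al. (2026) study the role of function values in computational complexity.

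Carmon et al. (2020) proved the $\Omega(L\Delta/\varepsilon^2)$ bound for local oracles, and our chains use their idea of a monotone gate between consecutive links. A rate of order $\sqrt{L\ell}\,\Delta/\varepsilon^2$, up to logarithms, is known when $\ell$ bounds the negative curvature (Carmon et al., 2018). That result does not apply here, since our functions may have curvature $-L$.

Composite methods (Nesterov, 2013) and methods with an auxiliary function (Tyurin et al., 2026) also reduce the dependence on $L$, but they need separate access to the parts of $f$. Our step-size rule comes from direct search (Kolda et al., 2003), and its potential resembles that of Blanchet et al. (2019). One step in Theorem 8 is a product argument for decision trees, in the spirit of Drucker (2012).

## 3 Relating Fractional and Local Information

### 3.1 Setting and Main Result

Fix $p\in(0,1]$ and put $P=1+p$ and $q=P/p$. Write $\|\cdot\|$ for the $\ell_P$ norm and $\|\cdot\|_*$ for the dual $\ell_q$ norm. Constants $C$, and those hidden in asymptotic notation, depend only on $p$.

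A function is *$H$-smooth* if $\|\nabla f(x)-\nabla f(y)\|_*\le H\|x-y\|^p$. This implies the Hölder smoothness condition used by Aggarwal,
$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le \tfrac HP\|y-x\|^P. \tag{1}
$$
A separable function $\sum_i h_i(x_i)$ is $H$-smooth exactly when every $h_i$ is, because $pq=P$.

**Definition 2 (Coupling).** For $0\le\ell\le L$, the class $\mathcal F(L,\ell,\Delta)$ contains the $L$-smooth functions $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$ that can be written as $f=g+h$, with $g$ being $\ell$-smooth and $h$ separable.

**Definition 3 (Oracles).**

- The *local oracle* returns the germ of $f$ at a point $x$. Functions that agree near $x$ receive the same answer, and the answer includes the value and all derivatives that exist.
- The *Caputo oracle* of order $\alpha$ takes $(x,c)$ and returns ${}^C\delta^\alpha_cf(x)$.
- The *cross oracle* returns the germ of $f$ along the union of the $d$ axis-parallel lines through $x$.

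The cross oracle determines the other two. It also determines every coordinatewise fractional derivative at $x$, whatever its order, kernel or terminal.

Let $T_{\rm loc}$, $T_\alpha$ and $T_{\rm cross}$ be the least numbers of queries with which a randomized algorithm finds $x$ satisfying $\|\nabla f(x)\|_*\le\varepsilon$. Success is required with probability $2/3$, in every dimension and for every $f\in\mathcal F(L,\ell,\Delta)$. The output counts as the last query. Define
$$
N=L^{1/p}\Delta\,\varepsilon^{-q},\qquad n=\max\{1,\ \ell^{1/p}\Delta\,\varepsilon^{-q}\},
$$
and assume $N\ge2$. Aggarwal's non-convex guarantee is $O(N)$.

**Theorem 1.** *For every $p\in(0,1]$, $\alpha\in(0,1)$ and $0\le\ell\le L$,*
$$
T_{\rm loc}=\Theta\big(n^{1/P}N^{p/P}\big),\qquad
\Omega(n)\le T_{\rm cross}\le T_\alpha\le O(n+\log N).
$$
*The upper bound on $T_\alpha$ is attained deterministically.*

*Proof.* Combine Theorems 4, 5, 7 and 8. ∎

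In Section 3.2 and Section 4 we increase $\ell$, if necessary, so that $n=\ell^{1/p}\Delta\varepsilon^{-q}$. Then $0<\ell\le L$ and $(L/\ell)^{1/p}=N/n$.

### 3.2 Recovering the Separable Part

Caputo gradients give access to a splitting of $f$ that is almost as good as the unknown one.

**Lemma 2.** *Let $f\in\mathcal F(L,\ell,\Delta)$, $\alpha\in(0,1)$ and $R>0$. On $[-R,R]^d$ there is a splitting $f=\tilde g+\tilde h$ in which $\tilde g$ is $3\ell$-smooth and $\tilde h$ is separable and $4L$-smooth. After two preliminary Caputo queries, the following hold for every $x$ in this box.*

1. *One query gives all $d$ values $\tilde h_i(x_i)$.*
2. *For any $\eta>0$, three queries give a vector $a$ with $\|a-\nabla\tilde g(x)\|_*\le\eta$.*

*Proof.* Place the base point far away, so that the kernel is almost constant on the box, and vary the terminal. See Appendix A. ∎

## 4 Smooth and Non-Convex Optimization

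Both methods below keep a point $x$ and a vector $\rho\ge0$ of trial step lengths. Each step declares a set $I$ of coordinates successful. We always write
$$
\tilde\rho_i=2\rho_i\quad(i\in I),\qquad \tilde\rho_i=\rho_i/2\quad(i\notin I).
$$
Put $A=5/(1-2^{-p})$ and $c_1=1/(A+2)$, let $C_1\ge80$ be a sufficiently large constant, and set $\tau=(c_1\varepsilon)^q(C_1\ell)^{-1/p}$. Then $\tau\le\Delta$ and $\Delta/\tau=O(n)$. For $\lambda=C_1\ell$,
$$
\lambda\|\rho\|^P\le\tau\iff\lambda\|\rho\|^p\le c_1\varepsilon. \tag{2}
$$

### 4.1 Fractional Descent Method

Use Lemma 2 with $R$ large and $\eta$ small, as specified in Appendix B.2. Let $a$ be the estimate of $\nabla\tilde g$ at the current point, and let $\lambda=C_1\ell$. Start from $x=0$ and $\rho_i=(|\partial_if(0)|/\lambda)^{1/p}$. While $\lambda\|\rho\|^P>\tau$, do the following.

- Put $\psi_i(z)=\tilde h_i(z)+a_iz$. Coordinate $i$ succeeds if $\psi_i(x_i+\sigma\rho_i)\le\psi_i(x_i)-\lambda\rho_i^P$ for some sign $\sigma$.
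- On success, set $x_i^+=x_i+\sigma\rho_i$. On failure, set $x_i^+=x_i$.
- Compute $a^+$ at $x^+$, and set $\rho_i^+=\max\{\tilde\rho_i,(|a_i^+-a_i|/\lambda)^{1/p}\}$.

The output $z$ has $z_i=0$ if coordinate $i$ never failed. Otherwise, take $x_i$, $\rho_i$ and $\psi_i$ from its last failure, and use bisection to find $z_i$ with
$$
|z_i-x_i|\le\rho_i,\qquad|\psi_i'(z_i)|\le2\lambda\rho_i^p. \tag{3}
$$

### 4.2 Integer-Order Descent Method

Without the values $\tilde h_i$, descent must be tested by sampling slopes. This method runs in stages $j=\lceil\log_2(L/\ell)\rceil,\dots,0$. Stage $j$ uses
$$
\ell_j=2^j\ell,\qquad\lambda=C_1\ell_j,\qquad M_j=\lceil(L/\ell_j)^{1/P}\rceil .
$$
The method keeps two further points $u,v$ such that, for all $i$,
$$
|u_i-x_i|,\ |v_i-x_i|\le2\rho_i,\qquad\partial_if(u)\le A\lambda\rho_i^p,\qquad\partial_if(v)\ge-A\lambda\rho_i^p. \tag{4}
$$
Start from $x=u=v=0$ and $\rho_i=(|\partial_if(0)|/\lambda)^{1/p}$. While $\lambda\|\rho\|^P>\tau$, do the following.

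- Draw $M_j$ independent uniform samples $\xi\in[0,1]$, and query $\nabla f(x\pm\xi\rho)$.
- Coordinate $i$ succeeds with sign $\sigma$ if $\sigma\,\partial_if(x+\sigma\xi\rho)\le-\lambda\rho_i^p$ for every sample. In that case set $s_i=\sigma\rho_i$.
- If both signs fail, set $s_i=0$, $v_i=x_i+\xi\rho_i$ and $u_i=x_i-\xi'\rho_i$. Here $\xi$ and $\xi'$ violate the tests for $+$ and $-$ respectively.
- Let $x^+$ be whichever of $x$ and $x+s$ has the smaller value of $f$.
- Query the gradients at the updated $u,v$. Let $\rho^+\ge\tilde\rho$ be the smallest vector satisfying the slope conditions in (4).

Between stages, multiply $\rho$ by $2^{1/p}$, which preserves (4). After the last stage, bisect between $u$ and $v$ in all coordinates at once.

### 4.3 Convergence Results

One lemma controls both methods. Here $\rho_I$ is the restriction of $\rho$ to $I$.

**Lemma 3.** *Consider a possibly random process $(x,\rho)$ that stops no later than the first time $\lambda\|\rho\|^P\le\tau$. Suppose that $f(x)\le\inf f+2\Delta$ throughout. Suppose also that, conditionally on the past, each step satisfies*
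$$
\mathbb E\big[f(x^+)+\lambda\|\rho_I\|^P\big]\le f(x)+\tfrac{\lambda}{20}\|\rho\|^P, \tag{5}
$$
$$
\|\rho^+\|^P\le\|\tilde\rho\|^P+\tfrac1{20}\|\rho\|^P. \tag{6}
$$
*Then the expected number of steps is $O\big(1+\log(1+\lambda\|\rho^0\|^P/\Delta)+\Delta/\tau\big)$, where $\rho^0$ is the initial vector.*

*Proof.* The potential $f(x)+\frac\lambda4\|\rho\|^P$ falls in expectation whichever coordinates succeed. See Appendix B.1. ∎

**Theorem 4.** *For $f\in\mathcal F(L,\ell,\Delta)$, the method of Section 4.1 finds $z$ with $\|\nabla f(z)\|_*\le\varepsilon$ using $O(n+\log N)$ Caputo queries of any fixed order $\alpha\in(0,1)$.*

*Proof.* Each step costs $O(1)$ queries. The bisection is needed only once, because the last failure of each coordinate remains a valid certificate. See Appendix B.2. ∎

**Theorem 5.** *For $f\in\mathcal F(L,\ell,\Delta)$, the method of Section 4.2 finds $z$ with $\|\nabla f(z)\|_*\le\varepsilon$ using $O(n^{1/P}N^{p/P})$ value and gradient queries, with probability at least $2/3$.*

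*Proof.* A rise that escapes $M_j$ samples costs only $O(\ell_j\rho_i^P)$ in expectation. See Appendix B.3. ∎

## 5 Establishing the Advantage of Fractional Gradients

### 5.1 Separable Functions

**Theorem 6.** *On separable $L$-smooth functions with gap $\Delta$, every randomized local algorithm needs $\Omega(N^{p/P})$ queries. This holds in dimension $O(N^{p/P}\log N)$.*

*Proof.* Each coordinate hides one narrow rise, and a function value reveals only $O(\log d)$ bits about the $d$ locations. See Appendix C.1. ∎

Theorem 4 needs only $O(\log N)$ queries on these functions, which gives the exponential separation.

### 5.2 The Limit of Fractional Methods

**Theorem 7.** *On $\mathcal F(L,\ell,\Delta)$, every randomized algorithm needs $\Omega(n)$ cross queries. This holds in dimension $O(n\log 2n)$.*

*Proof.* Use a chain whose gates depend on averages of bounded functions of many coordinates. Moving one coordinate, by any distance, then opens no new gate. See Appendix C.3. ∎

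### 5.3 Coupled Functions

**Theorem 8.** *On $\mathcal F(L,\ell,\Delta)$, every randomized local algorithm needs $\Omega(n^{1/P}N^{p/P})$ queries. This holds in dimension $2^{O(n)}N^{O(1)}$.*

*Proof.* The function has about $n$ levels, and each level has two exits. One lies at the end of a chain of $M\approx(N/n)^{p/P}$ links, whose apparent descent is cancelled by hidden rises. The other opens when the algorithm identifies the coordinates that carry those rises. Either exit costs $\Omega(M)$ queries and lowers $f$ by only $O(1)$. Different levels put their rises at different scales, so they cannot be searched together in advance. See Appendix C.4. ∎

## 6 Future Directions

In polynomial dimension, our local lower bound is only $\Omega(n+N^{p/P})$, from Theorems 6 and 7. We do not know whether the larger bound of Theorem 8 requires exponential dimension. We have also not shown that the additive $\log N$ in Theorem 4 is necessary.

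The distant base point in Lemma 2 causes numerical cancellation. It would be useful to obtain the same rate, for a fixed order, with all base points near the iterates.

Finally, a saving in queries becomes a saving in time only when the fractional integrals are cheap, for instance when they have closed forms. A method that computes them by quadrature from local queries to $f$ is subject to Theorems 6 and 8.

## A Missing Proofs in Section 3

**Proof of Lemma 2.** Write $f=g+h$ as in Definition 2. Take $Y\ge2R$ and $y=(-Y,\dots,-Y)$. Put $f_i(z)=f(y+(z+Y)\mathbf e_i)$. Then $f_i$ is $L$-smooth, and $f_i=h_i+g_i$ with $g_i$ being $\ell$-smooth.

Let $w(z)=(1+z/Y)^{-\alpha}$. For $c\in[-R,R]^d$,
$$
\big({}^C\delta^\alpha_cf(y)\big)_i=(1-\alpha)(Y+c_i)^{\alpha-1}Y^{-\alpha}\int_{-Y}^{c_i}f_i'w .
$$
Make the preliminary queries with terminals $0$ and $(R,\dots,R)$. These determine $b_i=\int_0^Rf_i'w\big/\int_0^Rw$. Define
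$$
\tilde h_i(z)=\int_0^z(f_i'-b_i)\,w,\qquad\tilde g=f-\tilde h .
$$
One more query, with terminal $x$, gives every $\tilde h_i(x_i)$.

Differentiating gives
$$
\partial_i\tilde g(x)=\partial_ig(x)-g_i'(x_i)+b_i+\big(f_i'(x_i)-b_i\big)\big(1-w(x_i)\big).
$$
Since $b_i$ is an average of $f_i'$ over $[0,R]$, we have $|f_i'-b_i|\le L(2R)^p$ on $[-R,R]$. The last term therefore has Hölder constant at most
$$
L\sup|1-w|+L(2R)^p[w]_p ,
$$
where the supremum and the Hölder constant $[w]_p$ are taken on $[-R,R]$. This tends to zero as $Y\to\infty$. Choose $Y$, independently of $f$, to make it at most $\ell$. Then $\tilde g$ is $3\ell$-smooth, so $\tilde h$ is $4L$-smooth.

For part 2, one query gives $\nabla f(x)$. Two more give a difference quotient of every $\tilde h_i$, with a step of length $\omega$ pointing into the box. Subtracting these from $\nabla f(x)$ gives $\nabla\tilde g(x)$ up to an error of $4L\omega^pd^{1/q}$, which is at most $\eta$ for small $\omega$. ∎

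## B Missing Proofs in Section 4

Minimizing the upper bound on $f$ from (1) gives $\|\nabla f(0)\|_*^q\le qL^{1/p}\Delta$. Both methods therefore start with
$$
\lambda\|\rho^0\|^P=\lambda^{-1/p}\|\nabla f(0)\|_*^q\le q(L/\lambda)^{1/p}\Delta. \tag{7}
$$

### B.1 Proof of Lemma 3

Let $V=f(x)-\inf f+\frac\lambda4\|\rho\|^P$. Since $1<P\le2$, we have $\|\tilde\rho\|^P\le\frac12\|\rho\|^P+4\|\rho_I\|^P$. Together with (5) and (6), this gives
$$
\mathbb EV^+\le V-\tfrac\lambda{16}\|\rho\|^P. \tag{8}
$$
Before stopping, the decrease is at least $(V-2\Delta)/4$, and also at least $\tau/16$.

Let $Z_k$ equal $V$ if the process is still running at time $k$, and zero otherwise. The first estimate gives $\mathbb EZ_{k+1}\le\frac34\mathbb EZ_k+\frac\Delta2$. Hence $\mathbb EZ_{k_0}\le3\Delta$ for some $k_0=O(1+\log(1+\lambda\|\rho^0\|^P/\Delta))$.

The second estimate gives $\mathbb EZ_{k+1}\le\mathbb EZ_k-\frac\tau{16}\Pr(\text{running at time }k)$. Summing from $k_0$ bounds the expected number of further steps by $48\Delta/\tau$. ∎

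### B.2 Proof of Theorem 4

**Number of steps.** Take $\eta\le c_1\varepsilon/C_1$. By (2), $\eta\le\ell\|\rho\|^p$ until the method stops. For $s=x^+-x$ we have $\|s\|=\|\rho_I\|$, and the success test and (1) give
$$
f(x^+)-f(x)\le-\lambda\|s\|^P+\eta\|s\|+3\ell\|s\|^P. \tag{9}
$$
This implies (5), since $\lambda\ge80\ell$. Also $\|a^+-a\|_*\le5\ell\|\rho\|^p$, so
$$
\|\rho^+\|^P\le\|\tilde\rho\|^P+\lambda^{-q}\|a^+-a\|_*^q\le\|\tilde\rho\|^P+(5\ell/\lambda)^q\|\rho\|^P,
$$
which implies (6).

Let $K=O(n+\log N)$ be an integer bound on the number of steps supplied by Lemma 3 and (7). It does not depend on $\eta$ or $R$, which we now choose.

By (9), one step raises $f$ by at most $\eta^q\ell^{-1/p}$. Take $\eta$ small enough that $(K+1)\eta^q\ell^{-1/p}\le\Delta$. By (7) and (8), $\|\rho\|$ stays below a bound $\bar\rho$ that depends only on the parameters. Take $R=(K+4)\bar\rho$. By induction, the first $K+1$ steps stay in the box and satisfy the hypotheses of Lemma 3. Applying that lemma to the process cut off after $K+1$ steps shows that the method stops within $K$ steps.

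**Finding points that satisfy (3).** At a failure, $\rho_i>0$. The mean slope of $\psi_i$ exceeds $-\lambda\rho_i^p$ on $[x_i,x_i+\rho_i]$, and is below $\lambda\rho_i^p$ on $[x_i-\rho_i,x_i]$.

Divide both intervals into cells of length $2^{-k}\rho_i$, where $k=O(\log N)$ satisfies $4L\,2^{-kp}\le\lambda$. On a cell, $\psi_i'$ varies by at most $\lambda\rho_i^p$. Repeated halving finds one cell with mean slope above $-\lambda\rho_i^p$ and one with mean slope below $\lambda\rho_i^p$.

If either slope has absolute value at most $\lambda\rho_i^p$, any point of that cell satisfies (3). Otherwise the two slopes have opposite signs. Bisection then finds two adjacent cells, one with negative mean slope and one with nonnegative mean slope. The derivative $\psi_i'$ vanishes in their union, so their common endpoint satisfies (3).

By Lemma 2, all coordinates can be treated together with $O(k)$ queries.

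**Stationarity.** Let $e$ be the error in the initial estimate $a$. We claim that at all times after the last failure of coordinate $i$, or at all times if it never fails,
$$
|z_i-x_i|\le2\rho_i,\qquad|\tilde h_i'(z_i)+a_i|\le A\lambda\rho_i^p+|e_i| .
$$
If it never fails, the claim holds initially by the choice of $\rho^0$. Just after a last failure, the claim follows from (3), because $\rho_i\le2\rho_i^+$, $|a_i^+-a_i|\le\lambda(\rho_i^+)^p$ and $A\ge5$. A success preserves the claim, because $\rho_i^+\ge2\rho_i$ and $2^{-p}A+1\le A$.

At termination, (2) now gives
$$
\|\nabla f(z)\|_*\le\|\nabla\tilde h(z)+a\|_*+\|\nabla\tilde g(z)-a\|_*\le A\lambda\|\rho\|^p+3\ell(2\|\rho\|)^p+2\eta\le\varepsilon .\qquad∎
$$

### B.3 Proof of Theorem 5

The splitting $f=g+h$ of Definition 2 is used only in the analysis. Note that $h$ is $2L$-smooth.

**Interference between coordinates.** For a given step, put
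$$
\nu_i=\sup_{|\xi|\le1}|\partial_ig(x+\xi\rho)-\partial_ig(x)| .
$$
We bound $\nu$ by Kolmogorov's chaining argument. A dyadic $\xi$ is reached from $0$ using at most one dyadic interval of each length $2^{-k}$. There are $2^{k+1}$ such intervals in $[-1,1]$. Bound the largest increment at each length by the $\ell_q$ sum of all increments of that length. Since $1/q<p$, this gives
$$
\|\nu\|_*\le\sum_{k\ge0}2^{(k+1)/q}\,\ell\,(2^{-k}\|\rho\|)^p\le C\ell\|\rho\|^p .
$$

**Condition (5).** Fix a coordinate $i$ and a sign $\sigma$, and define
$$
\zeta(\xi)=\sigma\big(h_i'(x_i+\sigma\xi\rho_i)+\partial_ig(x)\big)+\lambda\rho_i^p-\nu_i,\qquad\xi\in[0,1].
$$
Then
$$
h_i(x_i+\sigma\rho_i)-h_i(x_i)+\sigma\rho_i\partial_ig(x)\le-\lambda\rho_i^P+\nu_i\rho_i+\rho_i\int_0^1\zeta_+ .
$$

Let $\mu$ be the measure of $\{\zeta>0\}$. Success with sign $\sigma$ requires $\zeta\le0$ at every sample, so it has probability at most $e^{-\mu M_j}$. If success is possible at all, each point of $\{\zeta>0\}$ is within $\mu$ of a zero of $\zeta$. In that case $\int\zeta_+\le2L\rho_i^p\mu^P$.

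Since $\mu^Pe^{-\mu M_j}\le M_j^{-P}$, the last term contributes at most $2\ell_j\rho_i^P$ in expectation. Summing over coordinates and signs, and applying (1) to $g$,
$$
\mathbb E\big[f(x+s)+\lambda\|\rho_I\|^P\big]\le f(x)+\|\nu\|_*\|\rho\|+5\ell_j\|\rho\|^P .
$$
This gives (5) for large $C_1$, as $f(x^+)\le f(x+s)$.

**Condition (6).** The distance conditions in (4) are preserved. The new distances are at most $\rho_i=2\tilde\rho_i$ after a failure, and at most $3\rho_i\le2\tilde\rho_i$ after a success.

Let $e_i=\nu_i+\sum_y|\partial_ig(y)-\partial_ig(x)|$, where $y$ runs over the old and new values of $u$ and $v$. Then $\|e\|_*\le C\ell\|\rho\|^p$.

At the new $u$, the slope $\partial_if(u)$ is at most $A\lambda\rho_i^p+e_i$ after a success, and at most $\lambda\rho_i^p+e_i$ after a failure. Both bounds are at most $2^{-p}A\lambda\tilde\rho_i^p+e_i$. The same holds for $-\partial_if(v)$.

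If $\rho_i^+>\tilde\rho_i$, one of the slope conditions is tight, so $(1-2^{-p})A\lambda(\rho_i^+)^p\le e_i$. Therefore $\|\rho^+\|^P\le\|\tilde\rho\|^P+\lambda^{-q}\|e\|_*^q$. This gives (6) for large $C_1$.

**Number of queries.** The value $f(x)$ never increases. Each stage starts with $\lambda\|\rho\|^P=O(\Delta)$. For the first stage this follows from (7), and for later stages the quantity is at most $2^{1/p}\tau$. By Lemma 3, each stage takes $O(n)$ steps in expectation. The expected number of queries is
$$
O\Big(n\sum_jM_j\Big)=O\big(n(L/\ell)^{1/P}\big)=O\big(n^{1/P}N^{p/P}\big).
$$

**Final bisection.** Query the midpoint $z$ of $u$ and $v$. Replace $u_i$ by $z_i$ if $\partial_if(z)\le0$, and replace $v_i$ by $z_i$ otherwise. Do this $k=O(\log(2L/\ell))$ times, where $2L\,2^{-kp}\le\ell$. This cost is dominated by the bound above.

Consider the sequence formed by the original $u$, the original $v$, and the successive midpoints. Its increments start with norm at most $4\|\rho\|$ and halve at each step. Hence the vector $\omega$ of total variations of the $\partial_ig$ along this sequence has $\|\omega\|_*\le C\ell\|\rho\|^p$.

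For the last midpoint $z$, both final endpoints in coordinate $i$ are within $2^{-k}\cdot4\rho_i$ of $z_i$. Each endpoint comes from a point of the sequence at which its slope condition in (4) held. Thus
$$
|\partial_if(z)|\le A\lambda\rho_i^p+\omega_i+\ell(4\rho_i)^p .
$$
For large $C_1$, (2) gives $\|\nabla f(z)\|_*\le(A+1)c_1\varepsilon\le\varepsilon$. Markov's inequality converts the expected query bound into the stated one. ∎

## C Missing Proofs in Section 5

By Yao's principle, it suffices to give a random function on which every deterministic algorithm fails with probability at least $1/2$.

Rescaling $f$ to $af(\cdot/b)$ lets us choose $\Delta$ and $\varepsilon$ freely. It preserves $L^{1/p}\Delta\varepsilon^{-q}$ and $\ell^{1/p}\Delta\varepsilon^{-q}$, so only these two quantities need checking. Lower bounds of constant size are trivial, because the output counts as a query.

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

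### C.1 Proof of Theorem 6

Let $M\ge64$ and $d=\lceil M\log_2M\rceil$. Draw $\theta$ uniformly from $\{0,\dots,M-1\}^d$, and put
$$
f(x)=\sum_i\big(S(y_i-\theta_i)-y_i/M\big),\qquad y_i=x_i\bmod M\in[0,M).
$$
This function is separable and $C$-smooth, and its gap is at most $d$.

Say that a query *hits* coordinate $i$ if $\lfloor y_i\rfloor=\theta_i$. If $i$ is not hit, its summand is locally affine with slope $-1/M$. For $\varepsilon=(d/4)^{1/q}/M$, success therefore requires hitting at least $d/2$ coordinates.

The germ at a query is determined by the set of coordinates hit and by one integer in $\{0,\dots,d\}$. That integer is the sum of $S(y_i-\theta_i)$ over the coordinates not hit.

For a deterministic algorithm making $T$ queries, we can therefore reconstruct $\theta$ by simulation from the following data:

- the $T$ integers;
- the set of coordinates ever hit, with their first hitting times;
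- the values $\theta_i$ of the remaining coordinates.

Counting these descriptions, for $T\le M/64$ the success probability is at most
$$
(d+1)^T\,2^d\,(T/M)^{d/2}\le(d+1)^T4^{-d}\le2^{-d}.
$$
The instance has $L^{1/p}\Delta\varepsilon^{-q}\le CM^q$. We may thus take $M=\Theta(N^{1/q})=\Theta(N^{p/P})$. ∎

### C.2 Functions of Block Averages

Define
$$
\varphi(z)=\frac1{1+e^{7-z}},\qquad\kappa=\frac1{26}\min_{[-1,12]}\varphi',\qquad\Gamma(s)=S(20(s-0.8)).
$$
We have $\varphi(2)\le0.01$, $\varphi(12)\ge0.99$ and $\varphi(z)+\varphi(-z)\le1.01$. The gate $\Gamma$ vanishes for $s\le0.8$ and equals $1$ for $s\ge0.85$.

Take disjoint sets $B$ of coordinates, numbers $m_B$ with $0.99m_B\le|B|\le1.01m_B$, and signs $\sigma_i$. For $i\in B$ put
$$
r_B=m_B^{-1/P},\qquad z_i=\sigma_ix_i/r_B,\qquad w_B(x)=\frac1{m_B}\sum_{i\in B}\varphi(z_i)\in[0,1.01].
$$

**Lemma 9.** *Suppose that the partial derivatives of $G$ and the Euclidean operator norm of its Hessian are $O(1)$ whenever all arguments lie in $[0,1.01]$. Let*
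$$
g(x)=G(w(x))+\kappa\|x\|^P/P. \tag{10}
$$
*Then $g$ is $O(1)$-smooth. Moreover, if $w_B(x)\le0.9$ and $\partial_BG(w(x))\le-1/2$, then $\sum_{i\in B}|\partial_ig(x)|^q\ge0.08\kappa^q$.*

*Proof.* For $i\in B$,
$$
\partial_ig=\sigma_ir_B^p\big[\partial_BG\cdot\varphi'(z_i)+\kappa\operatorname{sgn}(z_i)|z_i|^p\big],\qquad r_B^{pq}=1/m_B .
$$

The norm term in (10) is $O(1)$-smooth. For the other term, let $D$ denote the difference of a quantity between two points. The $q$th power of the change in its gradient is at most
$$
C\sum_B|D\partial_BG|^q+C\sum_B\frac1{m_B}\sum_{i\in B}|D\varphi'(z_i)|^q .
$$
All these differences are bounded, and $P\le2\le q$. The first sum is thus at most $C\sum_B|Dw_B|^2\le C\sum_B|Dw_B|^P$. Using Jensen's inequality for the first sum, both are at most
$$
C\sum_B\frac1{m_B}\sum_{i\in B}|Dz_i|^P\le C\|Dx\|^P .
$$
This proves smoothness.

If $w_B\le0.9$, at most $0.91m_B$ coordinates of $B$ have $z_i>12$. So at least $0.08m_B$ have $z_i\le12$. For these, the bracket above is at most $-\kappa$. This is immediate for $z_i\le-1$, and for $-1\le z_i\le12$ the bracket is at most $-13\kappa+12\kappa$. ∎

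In the next two proofs we take $\varepsilon=\frac12(0.08)^{1/q}\kappa$.

### C.3 Proof of Theorem 7

Take $T$ blocks of size $m_B=m$ with independent uniform signs. Let $f=g$ be given by (10), with
$$
G=-\sum_{j=1}^T\Gamma(w_{j-1})\,w_j,\qquad w_0=1 .
$$
Then $f$ is $O(1)$-smooth and has gap at most $T$. If $w_T(x)<0.85$, the first $j$ with $w_j(x)<0.85$ has $\partial_jG\le-1$. Lemma 9 then gives $\|\nabla f(x)\|_*>\varepsilon$.

Consider the run in which query $t$ is answered using only the terms $j\le t$ of $G$. Its query $x^t$ is independent of the signs in blocks $j\ge t$. For such $j$, the average $w_j(x^t)$ has conditional mean at most $0.505$. By Hoeffding's inequality, $\Pr(w_j(x^t)\ge0.6)\le e^{-m/60}$.

Choose $m=\Theta(\log2T)$ large enough that, with probability at least $0.9$, none of these $T^2$ or fewer events occurs. Changing one coordinate changes $w_j$ by at most $1/m$. So $w_j<0.8$ for all $j\ge t$ on a neighborhood of the whole cross through $x^t$, and the omitted terms vanish there.

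This run is therefore the true run, and its last query fails. We may take $T=\Theta(n)$. ∎

### C.4 Proof of Theorem 8

If $n$ is bounded by a constant, use Theorem 6. If $N/n$ is bounded by a constant, use Theorem 7.

For the remaining case, let $J\ge1$, $M\ge4000$ and $\gamma=10^{-3}$. We construct a function with coupling $O(1)$, smoothness $O(M^P)$ and gap $O(J)$ that defeats $T=\lfloor\gamma MJ/4\rfloor$ queries. Taking $J$ to be a small multiple of $n$ and $M=\lfloor(N/n)^{1/q}\rfloor$ then proves the theorem.

**Step 1: the function.** Let $m$ be a large integer. For each *level* $k\le J$, put $m_k=4^km$ and $r_k=m_k^{-1/P}$. Since $r_{k+1}\le r_k/2$, the intervals $[r_k,2r_k)$ are disjoint. Let $d=4M\sum_km_k$. The *blocks* are the pairs $(k,j)\in[J]\times[M]$, ordered lexicographically.

Each coordinate receives an independent random label.

- For each block $(k,j)$, it is a *free* member with probability $m_k/d$, and a *walled* member with probability $m_k/d$.
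- With the remaining probability $1/2$, it is *idle*.
- Each member also receives a uniform sign $\sigma_i$ and a uniform $\theta_i\in\{0,\dots,M-1\}$.

Call the labeling *regular* if every free set and every walled set of level $k$ has size within $1\%$ of $m_k$. This fails with probability $O(JM)e^{-\Omega(m)}$. We count irregular labelings as successes for the algorithm.

Let $u_{kj}$ and $v_{kj}$ be the averages $w_B$ of Appendix C.2 for the free and walled members of $(k,j)$, with $m_B=m_k$. Define
$$
s_{kj}=\tfrac12(u_{kj}+v_{kj}),\qquad y_{kj}=\Gamma(u_{kj})\,S\big(20(u_{kj}-v_{kj})-1\big),
$$
$$
E_0=1,\qquad E_k=S\Big(\Gamma(s_{kM})^2+\sum_{j=1}^My_{kj}^2\Big),
$$
$$
G=-\sum_{k=1}^J\Big[E_{k-1}s_{k1}+\sum_{j=2}^M\Gamma(s_{k,j-1})\,s_{kj}\Big].
$$
Thus $E_k$ signals that one of the two exits of level $k$ has been taken. Let $f=g+h$, where $g$ is given by (10) and
$$
h(x)=\sum_k\ \sum_{i\text{ walled, of level }k}\frac2{m_k}\,S\big(M(z_i-1)-\theta_i\big).
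$$

**Step 2: properties for regular labelings.**

*Smoothness.* Write $E_k=S(\|Y\|_2^2)$. Each component of $Y$ is a smooth function of two variables with bounded derivatives, and each variable occurs in at most two components. The derivatives of $E_k$ vanish unless $\|Y\|_2\le1$. Its gradient and Hessian therefore have Euclidean norm $O(1)$, independently of $M$.

Each variable occurs in at most three terms of $G$, so Lemma 9 applies and $g$ is $O(1)$-smooth. Each summand of $h$ has smoothness constant $O(m_k^{-1}(M/r_k)^P)=O(M^P)$.

*Gap.* A term $\Gamma(s_{k,j-1})s_{kj}$ is at most $1.01$, and it is nonzero only if $v_{k,j-1}>0.59$. In that case at least $0.57m_k$ walled members of $(k,j-1)$ have $z_i\ge2$. These add at least $1.14$ to $h$, which outweighs the term. Hence $f\ge-1.01J$, while $f(0)\le0$.

*Large gradient.* Suppose that $E_J(x)<1$, and take the first $k$ with $E_k<1$. Then $s_{kM}<0.85$, so we may take the first $j$ with $s_{kj}<0.85$.

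Since $y_{kj}<1$, either $u_{kj}<0.85$ or $u_{kj}-v_{kj}<0.1$. In both cases $u_{kj}<0.9$. The gate multiplying $s_{kj}$ equals $1$, and every term of $G$ is nonincreasing in $u_{kj}$. So $\partial G/\partial u_{kj}\le-1/2$. As $h$ does not involve free coordinates, Lemma 9 gives $\|\nabla f(x)\|_*>\varepsilon$.

It remains to show that $E_J=0$ at every query, with high probability.

**Step 3: an auxiliary game.** The game has a pointer $(k_t,j_t)$, starting at $(1,1)$. We use the following terms.

- Query $x^t$ *probes* coordinate $i$ at level $k$ if $r_k\le|x_i^t|<2r_k$. The probe is *early* if $k_t<k$.
- A level is *spoiled* if it receives more than $\gamma Md$ early probes.
- A query *touches* a member $i$, free or walled, if $\lfloor M(z_i-1)\rfloor=\theta_i$.

After each query, the pointer moves from $(k,j)$ to $(k,j+1)$ if $j<\gamma M$ and level $k$ is not spoiled. Otherwise it moves to $(k+1,1)$.

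Each query makes at most $d$ probes, so at most $T/(\gamma M)$ levels are spoiled. Leaving an unspoiled level takes at least $\gamma M$ queries. At most $2T/(\gamma M)\le J/2$ levels are therefore left behind, and $k_t\le J$ throughout.

The answer to query $t$ has three parts.

- (A1) The labels of all members of levels below $k_t$, together with the block and sign of each member of the blocks $(k_t,j)$ with $j\le j_t$.
- (A2) The labels of the walled members touched by $x^t$.
- (A3) The sum $Q_t$ of the other summands of $h$ at $x^t$.

The summands in (A3) are locally constant, and each equals $0$ or some $2/m_k$. So $Q_t$ is a multiple of $1/m_J$ in $[0,2d]$, and it takes at most $d^3$ values.

Call time $t$ *good* if both of the following hold:

- (i) $u_{kj}(x^t)<0.55$ for all $(k,j)\ge(k_t,j_t)$;
- (ii) $u_{k_tj}(x^t)-v_{k_tj}(x^t)<0.05$ for all $j<j_t$.

Suppose that the labeling is regular and time $t$ is good. Then $s_{kj}<0.78$ for every block from the pointer onward. Near $x^t$, the gates $\Gamma(s_{kj})$ of these blocks vanish, and so does $E_k$ for all $k\ge k_t$. The remaining terms of $G$ are determined by (A1), and the germ of $h$ is determined by (A2) and (A3).

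In the game, we always give the algorithm the germ computed by this rule. If all times are good, the game coincides with the true run, and every query has $E_J=0$.

**Step 4: fixing the function values.** Fix any one of the at most $d^{3T}$ sequences $(Q_t)$, and use it in place of (A3). Extend the algorithm arbitrarily to inconsistent answers. We will show that in this modified game
$$
\Pr(\text{the labeling is regular and some time is not good})\le O(TJM)\,e^{-\Omega(m)}. \tag{11}
$$

*Condition (i).* The signs of the free members of $(k,j)$ are not used in any answer until the pointer reaches or passes $(k,j)$. Condition on everything except those signs. This fixes whether $(k_t,j_t)\le(k,j)$, and in that case it also fixes $x^t$. Then $u_{kj}(x^t)$ has mean at most $1.01\cdot0.505<0.52$, and Hoeffding's inequality applies.

*Condition (ii).* Fix a block $(k,j)$. Let $U$ count its members that are touched at some time with $k_t<k$, or at some time with $k_t=k$ and $j_t<\gamma M$. Step 5 proves that
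$$
\Pr(\text{level }k\text{ is not spoiled and }U\ge0.03m_k)\le e^{-m_k/100}. \tag{12}
$$

If $k_t=k$ and $j_t>j$, then level $k$ is not spoiled, and at most $U$ members of $(k,j)$ were touched before time $t$. So far, the answers have depended on whether a member of this block is free or walled only if that member was touched.

Condition on the types of the touched members and on all label data other than the types in this block. The remaining types are independent fair coins, and $x^t$ is fixed. Hence
$$
u_{kj}(x^t)-v_{kj}(x^t)\le\frac U{m_k}+\frac1{m_k}\sum_{i\text{ untouched}}\pm\varphi(z_i),
$$
with independent uniform signs. A regular block has at most $2.02m_k$ members. For a block of at most that size, the last term exceeds $0.02$ with probability $e^{-\Omega(m)}$. Together with (12), this proves (11).

**Step 5: proof of (12).** With $(Q_t)$ fixed, the game asks each coordinate a sequence of questions $(k_t,j_t,x_i^t)$. Each reply depends only on the question and on that coordinate's label.

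Let $\chi_i$ indicate that coordinate $i$ is counted in $U$. Let $e_i$ be its number of early probes at level $k$, truncated at $M$. Put
$$
\beta=m_k/d,\qquad X_i=\exp(\chi_i-16\beta e_i/M).
$$
Let $\Phi$ be the supremum of $\mathbb EX_i$ over all deterministic adaptive strategies that ask one coordinate $T$ questions. Such a strategy may choose either pointer move after each question. We claim that
$$
\mathbb E\prod_iX_i\le\Phi^d. \tag{13}
$$

To see this, process the questions one coordinate at a time. Conditionally on the replies so far, the labels remain independent. Let $\Phi_i$ be the supremum of the conditional expectation of $X_i$ over all continuations of that coordinate's own history. A question changes only one $\Phi_i$, and it cannot increase that factor in expectation. Thus $\prod_i\Phi_i$ is a supermartingale. It starts at $\Phi^d$ and ends at the conditional expectation of $\prod_iX_i$, which proves (13).

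Now fix a strategy for one coordinate, and let $\bar e$ be the value of $e_i$ when that coordinate is idle. Until it is touched, a member of $(k,j)$ gives the same replies as an idle coordinate while $k_t<k$. While $k_t=k$, its replies remain independent of $\theta_i$ until it is touched.

For each sign and type, at most $\bar e+\gamma M$ values of $\theta_i$ can therefore lead to $\chi_i=1$. So $\Pr(\chi_i=1)\le2\beta(\bar e/M+\gamma)$. Since $16\beta\le1$, and $\exp(-x)\le1-x/2$ on $[0,1]$,
$$
\mathbb EX_i\le\tfrac12\exp(-16\beta\bar e/M)+\tfrac12+2\Pr(\chi_i=1)\le1+4\beta\gamma .
$$

By (13),
$$
\mathbb E\exp\Big(U-\frac{16\beta}M\sum_ie_i\Big)\le\exp(4\gamma m_k).
$$
If level $k$ is not spoiled, the subtracted term is at most $16\gamma m_k$. Markov's inequality bounds the probability in (12) by $\exp((20\gamma-0.03)m_k)=\exp(-m_k/100)$.

**Step 6: conclusion.** Each run of the game in Step 3 is a run of the modified game for its own sequence $(Q_t)$. By (11) and a union bound, the labeling is regular and all times are good, except with probability
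$$
d^{3T}\,O(TJM)\,e^{-\Omega(m)} .
$$
Since $d\le4^{J+2}Mm$, this is below $1/2$ for some $m$ polynomial in $J$ and $M$. Outside that event every query has $E_J=0$, so by Step 2 the algorithm fails. The dimension is $2^{O(n)}N^{O(1)}$. ∎
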